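# Score Estimation by Gradient Descent in Diffusion Models: A Short Proof and a Large-Sample Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Razaviyayn and Xu show that a two-layer ReLU network, trained by early-stopped gradient descent (GD) on $N$ samples, estimates the score of a $d$-dimensional diffusion model with error $\tilde{\mathcal O}(N^{-2/(d+3)})$. We prove their theorem, as stated, in under a page. The proof is a volume argument. Their lower bound on the smallest eigenvalue of the Gram matrix forces the inputs apart, so $N^{2/(d+3)}$ is itself at most a factor that $\tilde{\mathcal O}$ hides. The theorem therefore says nothing about large samples, and we show that it is false without the eigenvalue assumption, because the network has no bias term. We then prove a version that does cover large samples. With a bias term and an explicit stopping time, the same rate holds with no eigenvalue or Lipschitz assumption, uniformly in the smallest diffusion time, and at width $N^6$.

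## 1 Introduction

A diffusion model generates data by reversing a noising process, which requires an estimate of the score of the noised distribution. Statistical guarantees for this step usually concern an exact empirical risk minimizer. Han, Razaviyayn and Xu [1, Theorem 3.13] instead bound the error of the network that GD returns. They work with the neural tangent kernel (NTK) and combine four theorems, on approximation, coupling, label mismatch and early stopping.

**Our Work and Contributions.** We first prove the theorem of [1] at full strength (Theorem 3.3). The network, stopping rule, rate and meaning of $\tilde{\mathcal O}$ are unchanged, and the bound holds with probability one. The proof uses one inequality for the NTK, Markov's inequality and a comparison of volumes.

The proof is short because the eigenvalue assumption of [1] confines $N$ to a range in which clipping the output already gives the claimed bound. This assumption cannot simply be dropped. Without it, we exhibit distributions for which no choice of weights has small error (Proposition 3.4).

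A reader interested in what GD learns will want a statement that holds as $N\to\infty$. Theorem 4.5 provides one. It changes the algorithm in two ways: the input receives a constant coordinate, and GD stops at a deterministic time. Theorem 3.3 does not depend on this part.

**Related Literature.** Three lines of work are relevant.

First, the analysis in [1] adapts that of Kuzborskij and Szepesvári [2] and uses the stopping rule of Raskutti, Wainwright and Yu [3]. Strasman, Surendran and Le Corff [4] study stochastic gradients for a bias-free network, with a bound that retains a spectral remainder. Liu, Yang and Zhu [5] obtain faster rates for constrained empirical minimizers at a fixed time, under regularity assumptions on the density. We know of no proof of the theorem of [1] other than the original.

Second, it is known that nearby inputs make the smallest NTK eigenvalue small; see Ju, Lin and Shroff [6] and Karhadkar, Murray and Montúfar [7]. Lemma 3.2 is a version of the estimate used in [7]. Our observation is that, made quantitative, it implies the theorem of [1]. The homogeneity of bias-free denoisers is also well known [8].

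Third, optimal regression rates for wide networks without an eigenvalue assumption appear in [9, 10, 11], and Section 4 assembles known ideas. The regularized denoiser adapts the regularized Bayes rule of Jiang and Zhang [12]. Gaussian smoothing followed by a Fourier representation in the bias coordinate is used by Ji, Telgarsky and Xian [13], following Barron [14]. Counting neurons that can change sign follows Du et al. [15]. The spectral analysis of kernel GD is standard [16, 17].

**Comparison to the Original Proof.** We use no result of [1]. Theorem 3.3 needs none of its four component theorems. Even Section 4 dispenses with linear convergence of GD, the linearized network, the virtual dataset, localized Rademacher complexities and Mercer eigenvalue asymptotics. Its only non-elementary tools are two general concentration inequalities, stated in Section 4.3.

## 2 Preliminaries and Problem Statement

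We write $|\cdot|$ for the Euclidean norm and set
$$n=d+1,\qquad \varepsilon=N^{-1/(d+3)}.$$

**Forward Process.** Given a schedule $g>0$, let $\alpha(t)=\exp(-\frac12\int_0^tg)$ and $h=1-\alpha^2$. The noised variable $X_t$ has the law of $\alpha(t)X_0+\sqrt{h(t)}\,Z$, where $X_0\sim p_0$ and $Z\sim\mathcal N(0,I_d)$ are independent. Its density is $p_t$.

**Assumption 2.1.** $|X_0|\le D$ almost surely.

Fix $0<T_0<T$. Draw $t$ uniformly from $[T_0,T]$, and put $\xi=(X_t,t-T_0)\in\mathbb R^n$ and $Y=X_0$. The sample consists of $N$ independent copies $(\xi_j,Y_j)$. Let $P$ be the law of $\xi$ and $f_*(\xi)=\mathbb E[Y\mid\xi]$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm and $\|\cdot\|_N$ for the root mean square over the sample.

**Neural Network-Based Parameterization.** The network is
$$f_{\mathbf W}(\xi)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{w_r\cdot z,0\}.$$
In [1] and in Section 3 its input is $z=\xi$. In Section 4 it is $z=(\xi,1)$.

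For $r\le m/2$, the vectors $w_r(0)$ are standard Gaussian and the $a_r$ are uniform on $\{\pm1\}^d$, all independent. The other neurons are given by $w_{r+m/2}(0)=w_r(0)$ and $a_{r+m/2}=-a_r$, so $f_{\mathbf W(0)}=0$. The $a_r$ stay fixed, and GD runs as
$$w_r(k+1)=w_r(k)-\frac{\eta}{\sqrt m}\sum_{j=1}^N a_r\cdot\big(f_{\mathbf W(k)}(\xi_j)-Y_j\big)\,z_j\,\mathbb I\{w_r(k)\cdot z_j\ge0\}.\tag{2.1}$$

**Score Matching.** Let $\Pi_D$ be the projection onto the centered ball of radius $D$. The score estimator is $s_{\mathbf W}=(\alpha\,\Pi_Df_{\mathbf W}-x)/h$. Differentiating the Gaussian mixture $p_t$ gives $\nabla\log p_t=(\alpha f_*-x)/h$. Hence the loss studied in [1] satisfies
$$\mathcal R(\mathbf W):=\frac1{T-T_0}\int_{T_0}^T\frac{h^2}{\alpha^2}\,\mathbb E|s_{\mathbf W}-\nabla\log p_t|^2\,dt=\|\Pi_Df_{\mathbf W}-f_*\|_P^2\le4D^2.\tag{2.2}$$

**Neural Tangent Kernels.** Let $\mathcal H$ be the Hilbert space of square-integrable functions of a standard Gaussian vector $w$, with values in the space of $z$. Define $\phi(z)\in\mathcal H$ by $\phi(z)(w)=z\,\mathbb I\{w\cdot z\ge0\}$. If $\theta$ is the angle between $z$ and $z'$, the NTK is
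$$\kappa(z,z')=\langle\phi(z),\phi(z')\rangle=z\cdot z'\,\frac{\pi-\theta}{2\pi}.$$
Let $H=(\kappa(z_j,z_l))_{j,l\le N}$, with eigenvalues $\hat\lambda_j$. The block Gram matrix of [1] is $H\otimes I_d$, which has the same smallest eigenvalue. The stopping time of [1] is
$$\mathcal T=\min\Big\{\tau\in\mathbb N:\ \frac1N\sum_j\min\Big\{\frac{\hat\lambda_j}N,\frac1{\eta\tau N}\Big\}>\frac1{(2eD\eta\tau N)^2}\Big\}-1.$$

## 3 Main Results

The following is Assumption 3.8 of [1].

**Assumption 3.1.** There is $\lambda_0\ge1$ such that $\lambda_{\min}(H)\ge\lambda_0$ with probability at least $1-\delta_2(d)>0$, where $\delta_2(d)\to0$ as $d\to\infty$.

Theorem 3.13 of [1] supposes Assumptions 2.1 and 3.1, that $g$ is bounded and almost everywhere continuous, and that $f_*$ is Lipschitz in $x$. It takes $m\gtrsim\mathrm{poly}(d)N^{26+4/(d+3)}$, $\eta\lesssim N^{-2}$, $T_0=o(1)$ and $T=\mathcal O(\log N)$. Its conclusion is that
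$$\mathcal R(\mathbf W(\mathcal T))=\tilde{\mathcal O}\big(N^{-2/(d+3)}\big)\tag{3.1}$$
with probability at least $1-N^{-1}-c_1\exp(-c_2N^{2/(d+3)})$. There, $\tilde{\mathcal O}$ hides factors polynomial in $d$ and logarithmic in $N$.

### 3.1 Continuity of the Features

**Lemma 3.2.** If $|z|,|z'|\le R$, then $\|\phi(z)-\phi(z')\|^2\le2R\,|z-z'|$.

*Proof.* The formula for $\kappa$ gives
$$\|\phi(z)-\phi(z')\|^2=\tfrac12|z-z'|^2+\tfrac\theta\pi\,z\cdot z'.$$
The first term is at most $R|z-z'|$. The second is nonpositive unless $\theta<\pi/2$. In that case $\theta/\pi\le\sin\theta$ and $|z'|\sin\theta\le|z-z'|$, so it is also at most $R|z-z'|$. ∎

### 3.2 Score Estimation and Generalization

**Theorem 3.3 (Score Estimation and Generalization).** Suppose Assumptions 2.1 and 3.1 hold, and let $R_0^2=16(D^2+d)+T^2$. Then for every $T_0\in(0,T)$, every width and every $\mathbf W$,
$$\mathcal R(\mathbf W)\le4D^2\max\Big\{2\Big(1+\frac{2R_0^2}{\lambda_0}\Big)^2,\ \log_2\frac1{1-\delta_2}\Big\}\,N^{-2/(d+3)}.$$
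In particular, if $T=\mathcal O(\log N)$, then (3.1) holds with probability one.

The second entry of the maximum is bounded uniformly in $d$, since $\delta_2(d)\to0$. The hidden factor is therefore $\mathcal O\big(D^2(D^2+d+\log^2N)^2\big)$. The proof in [1] likewise hides powers of the input radius and of $1/\lambda_0$.

*Proof.* By (2.2), it suffices to bound $N^{2/(d+3)}$ by the maximum. This is clear if $N\le\log_2\frac1{1-\delta_2}$. So assume the opposite, which gives
$$\mathbb P(\lambda_{\min}(H)\ge\lambda_0)>2^{-N}.\tag{3.2}$$

Since $\mathbb E|X_t|^2\le D^2+d$, Markov's inequality gives $\mathbb P(|\xi|>R_0)\le1/16$. By a union bound over subsets, the probability that at least half of the inputs have norm above $R_0$ is at most $2^N16^{-N/2}=2^{-N}$. By (3.2), some sample has $\lambda_{\min}(H)\ge\lambda_0$ and more than $N/2$ inputs of norm at most $R_0$.

For any two of these inputs, test $H$ on the difference of the corresponding coordinate vectors and apply Lemma 3.2:
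$$2\lambda_0\le H_{jj}-2H_{jl}+H_{ll}=\|\phi(\xi_j)-\phi(\xi_l)\|^2\le2R_0|\xi_j-\xi_l|.$$
The open balls of radius $\lambda_0/(2R_0)$ around these inputs are thus disjoint. They lie in a ball of radius $R_0+\lambda_0/(2R_0)$ in $\mathbb R^{d+1}$. Comparing volumes yields
$$N\le2\,(1+2R_0^2/\lambda_0)^{d+1}.\tag{3.3}$$
Raising (3.3) to the power $2/(d+3)$ finishes the proof. ∎

One might instead read (3.1) as a claim on the event $\{\lambda_{\min}(H)\ge\lambda_0\}$, whatever its probability. The proof covers this reading too. Either (3.2) holds and gives the bound, or the event has probability at most $2^{-N}\le1/N$, which is within the allowed failure probability.

### 3.3 Necessity of the Eigenvalue Assumption

By (3.3), Assumption 3.1 fails for all large $N$ when $d$ is fixed and $T=\mathcal O(\log N)$. We now show that (3.1) fails there as well. With $z=\xi$, every network satisfies $f(2\xi)=2f(\xi)$.

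**Proposition 3.4.** Let $g\equiv1$, and let $p_0$ be a density satisfying Assumption 2.1 with mean $\mu\ne0$. There is $c>0$ with the following property. For all sufficiently large $T$, all $T_0\le1$ and every measurable $f$ with $f(2\xi)=2f(\xi)$, we have $\|\Pi_Df-f_*\|_P^2\ge c$.

*Proof.* Let $u=\Pi_Df$ and $P_\infty=\mathcal N(0,I_d)\otimes\mathrm{Unif}[0,T-T_0]$. As $T\to\infty$, the total variation distance between the law of $(Y,\xi)$ and $p_0\otimes P_\infty$ tends to zero. Since $u$ and $Y$ are bounded, and $f_*$ predicts $Y$ at least as well as $\mu$ does,
$$\|u-f_*\|_P^2\ge\mathbb E|u(\xi)-Y|^2-\mathbb E|\mu-Y|^2=\|u-\mu\|_{P_\infty}^2-o(1),$$
uniformly in $f$ and $T_0$. Homogeneity gives $u(\xi)=\Pi_D(2u(\xi/2))$. As $\Pi_D$ is 1-Lipschitz,
$$|\Pi_D(2\mu)-\mu|\le2|u(\xi/2)-\mu|+|u(\xi)-\mu|.$$
The left side is a positive constant because $0<|\mu|<D$. Under $P_\infty$, the density of $\xi/2$ is at most $2^n$ times that of $\xi$. So the right side has $L^2(P_\infty)$ norm at most $(1+2^{1+n/2})\|u-\mu\|_{P_\infty}$. ∎

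The uniform law on a ball not centered at the origin is such a $p_0$, and it meets the remaining assumptions of [1]. Indeed, $\nabla_xf_*=(\alpha/h)\,\mathrm{Cov}(X_0\mid X_t=x)$, and this covariance is at most $\min\{D^2,h/\alpha^2\}I$ by boundedness and the Brascamp–Lieb inequality. Hence $f_*$ is Lipschitz in $x$, uniformly in $t$.

Every function in the reproducing kernel Hilbert space of the bias-free NTK is also homogeneous. So the approximation theorem [1, Theorem 3.7] cannot hold as stated. Its proof invokes a result of Bach [18] that concerns networks with a constant input coordinate.

## 4 Large Samples

From now on the input is $z=(\xi,1)$, and we drop Assumption 3.1. We keep Assumption 2.1 and impose the following.

**Setting.** We have $g\le G$ on $[T_0,T]$, $T-T_0\ge1$, $m\ge N^6$ and $\eta\le N^{-3/2}$. GD stops after $\tau=\lceil\varepsilon/\eta\rceil$ steps, so that $\varepsilon\le\eta\tau\le2\varepsilon$.

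Put $L=d+D+G+T+\log N$. We write $A\lesssim A'$ if $A\le CL^CA'$ for an absolute constant $C$. Until Section 4.4 we assume
$$1/\varepsilon\ge C_0L^{C_0}\tag{4.1}$$
for a sufficiently large absolute constant $C_0$. Let
$$R=1+T+D+\sqrt d+\sqrt{6\log N},\qquad B=\{\xi:|(\xi,1)|\le R\}.$$
The Gaussian tail bound gives $P(B^c)\le N^{-3}$.

Kernel GD is defined by $f_0^K=0$ and
$$f^K_{k+1}(\xi)=f^K_k(\xi)-\eta\sum_j\kappa(z,z_j)\big(f_k^K(\xi_j)-Y_j\big).\tag{4.2}$$
For a smooth function $f_\varepsilon$ constructed below, we use the decomposition
$$|\Pi_Df_{\mathbf W(\tau)}-f_*|\le\underbrace{|f_{\mathbf W(\tau)}-f^K_\tau|}_{\text{coupling}}+\underbrace{|f^K_\tau-f_\varepsilon|}_{\text{early stopping}}+\underbrace{|f_\varepsilon-f_*|}_{\text{approximation}}.\tag{4.3}$$

### 4.1 Approximation

We first replace $f_*$ by a function whose regularity does not depend on $T_0$.

**Lemma 4.1.** There is a Lipschitz function $\tilde f:\mathbb R^n\to\mathbb R^d$ with $|\tilde f|\le D$ and compact support such that, for all $v\in\mathbb R^n$,
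$$\|\tilde f-f_*\|_P^2\lesssim\frac1N,\qquad\|\tilde f(\cdot+v)-\tilde f\|_P\lesssim|v|,\qquad\int|\nabla\tilde f|^2\,d\xi\lesssim(4R)^n.$$

*Proof.* Write $\alpha(t)=\cos\theta(t)$ with $\theta(t)\in(0,\pi/2)$. For $x\in\mathbb R^d$ and $\theta\in(0,\pi/2)$, set
$$\zeta=\frac{x-X_0\cos\theta}{\sin\theta},\qquad k=e^{-|\zeta|^2/2},\qquad Q=\mathbb Ek,\qquad M=\mathbb E[(X_0-x)k],$$
with expectations over $X_0$. Bayes' formula gives $f_*=x+M/Q$ at $\theta=\theta(t)$. Define
$$F(x,\theta)=x+\frac{M}{Q+\varrho},\qquad\varrho=(2RN)^{-n}.$$

*Regularity.* Let $r_0=\sqrt{2\log(1/\varrho)}$, so $2\le r_0\lesssim1$. Since $(1+r)^3e^{-r^2/2}$ decreases for $r\ge2$, we have $(1+|\zeta|)^3k\le(1+r_0)^3(k+\varrho)$. Next, $X_0-x=(1-\cos\theta)X_0-\zeta\sin\theta$ and $\partial_\theta\zeta=X_0-\zeta\cot\theta$. These give
$$|X_0-x|\le(D+|\zeta|)\sin\theta,\qquad|\nabla_{x,\theta}k|\lesssim(1+|\zeta|)^2k/\sin\theta.$$
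Consequently
$$|M|\lesssim(Q+\varrho)\sin\theta,\qquad|\nabla M|\lesssim Q+\varrho,\qquad|\nabla Q|\lesssim(Q+\varrho)/\sin\theta.$$
The quotient rule yields $|\nabla F|\lesssim1$.

*Accuracy.* At $\theta=\theta(t)$ we have $F-f_*=(x-f_*)\,\varrho/(Q+\varrho)$. If $\theta\ge1/N$, then $p_t=(\sqrt{2\pi}\sin\theta)^{-d}Q\le N^dQ$, and therefore
$$\int_{|x|\le R}|F-f_*|^2p_t\,dx\le(R+D)^2\varrho\,(2RN)^d\lesssim1/N.$$
If $\theta<1/N$, then $\mathbb E|F-f_*|^2\le\mathbb E|X_t-f_*|^2\le\mathbb E|X_t-X_0|^2\lesssim N^{-2}$. In this case, replacing $\theta$ by $1/N$ moves $F$ by $\lesssim1/N$.

*Construction.* Let $\vartheta(s)=\max\{\theta(T_0+s),1/N\}$ on $[0,T-T_0]$, and extend it continuously by constants. Since $\theta'=\frac g2\cot\theta$,
$$\int_{\mathbb R}\vartheta'(s)^2\,ds\le\frac G2\int_{1/N}^{\pi/2}\cot\theta\,d\theta\lesssim1.$$
For $\xi=(x,s)$, set $\tilde f(\xi)=\chi(\xi)\,\Pi_DF(x,\vartheta(s))$. Here $\chi$ is a 1-Lipschitz cutoff with values in $[0,1]$, equal to one for $|\xi|\le R$ and zero for $|\xi|\ge2R$.

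The first claim follows from the accuracy estimates and $P(B^c)\le N^{-3}$. The other two follow from
$$|\tilde f(\xi+v)-\tilde f(\xi)|\lesssim|v|+|\vartheta(s+v_n)-\vartheta(s)|,$$
because $s$ has density at most one under $P$, and $\tilde f$ vanishes outside a cube of side $4R$. ∎

**Theorem 4.2 (Approximation).** There is a function $f_\varepsilon$ with $|f_\varepsilon|\le D$ and $\|f_\varepsilon-f_*\|_P\lesssim\varepsilon$, each of whose coordinates equals $\langle u,\phi(z)\rangle$ on $B$ for some $u\in\mathcal H$ with $\|u\|^2\lesssim\varepsilon^{1-n}$.

*Proof.* Let $f_\varepsilon$ be the convolution of $\tilde f$ with $\mathcal N(0,\ell^2I_n)$, where $\ell=8R^2\sqrt n\,\varepsilon$. The first two claims follow from Lemma 4.1 and Minkowski's inequality.

Let $f$ be a coordinate of $f_\varepsilon$. It is a Schwartz function, with transform $\hat f(\omega)=\int f(\xi)e^{-2\pi i\omega\cdot\xi}d\xi$. Let $\nu$ be uniform on the unit sphere of $\mathbb R^n$, whose area $c_n$ is at most $34$ for every $n$. Fourier inversion in polar coordinates gives $f(\xi)=\mathbb E_\nu f_\nu(\nu\cdot\xi)$, where
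$$f_\nu(y)=\frac{c_n}2\int_{\mathbb R}\hat f(r\nu)\,|r|^{n-1}e^{2\pi iry}\,dr$$
is real. Apply Plancherel's identity in one dimension, and then in $n$ dimensions together with $r^{n-1}e^{-4\pi^2\ell^2r^2}\le(\sqrt n/\ell)^{n-1}$. This gives
$$\mathbb E_\nu\int f_\nu'(y)^2dy=\frac{c_n}2\int|\omega|^{n-1}|2\pi\omega|^2|\hat f(\omega)|^2d\omega\lesssim(8R^2\varepsilon)^{1-n}(4R)^n.$$

Write the Gaussian vector as $w=(w',w_{n+1})$, and put $\nu=w'/|w'|$ and $y=-w_{n+1}/|w'|$. Then $w\cdot z\ge0$ means $y\le\nu\cdot\xi$. The variable $y$ is independent of $\nu$, with density
$$p(y)=\frac{\Gamma((n+1)/2)}{\sqrt\pi\,\Gamma(n/2)}(1+y^2)^{-(n+1)/2}\ge\tfrac12(2R)^{-n-1}\quad\text{for }|y|\le R.$$
Define $\psi(w)=f_\nu'(y)\,\mathbb I\{|y|\le R\}/p(y)$. Then
$$\mathbb E\psi^2\lesssim(2R)^{n+1}(8R^2\varepsilon)^{1-n}(4R)^n=16R^3\varepsilon^{1-n}.$$
For $\xi\in B$,
$$\mathbb E\big[\psi\,\mathbb I\{w\cdot z\ge0\}\big]=\mathbb E_\nu\int_{-R}^{\nu\cdot\xi}f_\nu'(y)\,dy=f(\xi)-c,\qquad c=\mathbb E_\nu f_\nu(-R).$$
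Setting $\xi=0$ shows $|c|\le D+(\mathbb E\psi^2)^{1/2}$. Since $\mathbb P(w\cdot z\ge0)=1/2$, we may take $u=(0,\dots,0,\psi+2c)$. ∎

### 4.2 Coupling

Because $\eta\tau\le1$, we can compare the network with kernel GD step by step. No convergence of either recursion is needed.

**Theorem 4.3 (Coupling).** Fix a sample with all $\xi_j\in B$. With probability at least $1-N^{-2}$ over the initialization, $|f_{\mathbf W(\tau)}-f_\tau^K|\lesssim\varepsilon$ on $B$, outside a set of $P$-measure at most $1/N$.

*Proof.* By Fubini's theorem and Markov's inequality, it suffices to prove the bound at a fixed $\xi_0\in B$ with probability at least $1-N^{-3}$.

Let $\rho=2\sqrt d\,DRN/\sqrt m$. For $0\le i\le N$, call neuron $r$ *unstable at $i$* if $|w_r(0)\cdot z_i|\le\rho|z_i|$. This has probability at most $\rho$. Apply Hoeffding's inequality to the $m/2$ independent neurons, with a union bound. With probability at least $1-N^{-3}$, for all $0\le i,j\le N$:

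- the fraction of neurons unstable at $i$ is at most $\rho+N/\sqrt m$;
- each entry of $\frac1m\sum_ra_ra_r^\top\mathbb I\{w_r(0)\cdot z_i\ge0,\ w_r(0)\cdot z_j\ge0\}$ is within $N/\sqrt m$ of its mean.

Let $J_{rik}$ be the average of $\mathbb I\{w\cdot z_i\ge0\}$ as $w$ runs over the segment from $w_r(k)$ to $w_r(k+1)$. The fundamental theorem of calculus and (2.1) give the exact identity
$$f_{\mathbf W(k+1)}(\xi_i)-f_{\mathbf W(k)}(\xi_i)=-\eta\sum_{j=1}^NK_k(i,j)\big(f_{\mathbf W(k)}(\xi_j)-Y_j\big),$$
where
$$K_k(i,j)=\frac{z_i\cdot z_j}m\sum_ra_ra_r^\top J_{rik}\,\mathbb I\{w_r(k)\cdot z_j\ge0\}.$$
Suppose every $w_r(k)$ and $w_r(k+1)$ is within $\rho$ of $w_r(0)$. Then only unstable neurons change their indicators, so
$$\|K_k(i,j)-\kappa(z_i,z_j)I_d\|\le\beta:=dR^2\big(2\rho+3N/\sqrt m\big)\lesssim N^{-2}.\tag{4.4}$$

Let $\Delta_k=f_{\mathbf W(k)}-f_k^K$. We prove by induction that $\|\Delta_k\|_N\le2D\beta N\eta k$ for $k\le\tau$. By (4.1), this bound is at most $D$, and $0\preceq\eta H\preceq I$. The latter also gives $\|f_k^K-Y\|_N\le D$ for all $k$.

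Assume the claim up to step $k<\tau$. The network residuals up to that step then have $\|\cdot\|_N$-norm at most $2D$. By (2.1) and $\eta\tau\le1$, each weight stays within $\rho$ of its initial value through step $k+1$. So (4.4) applies, and subtracting (4.2) gives
$$\Big|\Delta_{k+1}(\xi_i)-\Delta_k(\xi_i)+\eta\sum_{j=1}^N\kappa(z_i,z_j)\Delta_k(\xi_j)\Big|\le2D\beta N\eta\qquad(0\le i\le N).$$
Since $I-\eta H$ is a contraction, the cases $i\ge1$ complete the induction. Summing the case $i=0$ over $k$ gives
$$|\Delta_\tau(\xi_0)|\le\eta\tau N\big(2D\beta NR^2+2D\beta\big)\lesssim\varepsilon.\qquad∎$$

### 4.3 Early Stopping

We use two inequalities for independent random vectors $U_1,\dots,U_N$ in a separable Hilbert space.

- **Pinelis [19, Theorem 3.5].** If $\mathbb EU_j=0$ and $\|U_j\|\le b_j$, then $\mathbb P(\|\sum_jU_j\|\ge s)\le2\exp\big(-s^2/(2\sum_jb_j^2)\big)$.
- **Oliveira [20, Lemma 1 of the arXiv version and the remark after it].** If the $U_j$ are identically distributed, $\|U_j\|\le M$ and $\|\mathbb E\,U_1\otimes U_1\|\le1$, then
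$$\mathbb P\Big(\Big\|\frac1N\sum_jU_j\otimes U_j-\mathbb E\,U_1\otimes U_1\Big\|\ge s\Big)\le4N^2\exp\Big(-\frac{Ns^2}{16M^2+8M^2s}\Big).$$

**Theorem 4.4 (Early Stopping).** With probability at least $1-4N^{-2}$, all $\xi_j$ lie in $B$ and $\|(f_\tau^K-f_\varepsilon)\mathbb I_B\|_P\lesssim\varepsilon$.

*Proof.* All inputs lie in $B$ with probability at least $1-N^{-2}$, and we work on this event. Define $Sv=(\langle v,\phi(z_j)\rangle)_{j\le N}$, where $\mathbb R^N$ carries the norm $\|\cdot\|_N$. Put
$$\hat\Sigma=S^*S=\frac1N\sum_j\phi(z_j)\otimes\phi(z_j),\qquad\lambda=\varepsilon^{n+1}=\frac1{N\varepsilon},\qquad A=\hat\Sigma+\lambda I.$$

Fix an output coordinate, with $u$ as in Theorem 4.2. Its label vector is $Su+b+e$, where $b_j$ and $e_j$ are the corresponding coordinates of $(f_*-f_\varepsilon)(\xi_j)$ and $Y_j-f_*(\xi_j)$. Unrolling (4.2), this coordinate of $f_\tau^K$ is $\langle v,\phi(z)\rangle$, where
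$$v-u=-(I-\eta N\hat\Sigma)^\tau u+q(\hat\Sigma)S^*(b+e),\qquad q(a)=\eta N\sum_{k<\tau}(1-\eta Na)^k.$$
We have $0\preceq\eta N\hat\Sigma\preceq I$ and $1\le\lambda\eta N\tau\le2$. So on the spectrum of $\hat\Sigma$,
$$(a+\lambda)(1-\eta Na)^{2\tau}\le\lambda,\qquad(a+\lambda)q(a)\le3.$$
Since $\|A^{-1/2}S^*\|\le1$, it follows that
$$\|A^{1/2}(v-u)\|\le\sqrt\lambda\,\|u\|+3\|b\|_N+3\|A^{-1/2}S^*e\|.\tag{4.5}$$

*Bias.* Theorem 4.2 gives $\sqrt\lambda\|u\|\lesssim\varepsilon$. A variable $V\in[0,1]$ satisfies $\mathbb E\exp(V)\le\exp(2\mathbb EV)$. Apply this to $V=|f_*-f_\varepsilon|^2/(4D^2)$ and use Markov's inequality. With probability at least $1-N^{-2}$,
$$\|b\|_N^2\le\|f_*-f_\varepsilon\|_N^2\le2\|f_*-f_\varepsilon\|_P^2+8D^2\frac{\log N}N\lesssim\varepsilon^2.$$

*Noise.* The ball $B$ has a $3R\varepsilon$-net with at most $(1+\frac2{3\varepsilon})^n\le\varepsilon^{-n}$ points. Let $E$ be the span of their features. By Lemma 3.2, each $\phi(z_j)$ is within squared distance $6R^2\varepsilon$ of $E$. Bound $A^{-1}\hat\Sigma$ by $I$ when taking the trace over $E$, and by $\hat\Sigma/\lambda$ over $E^\perp$. This gives
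$$\operatorname{tr}(A^{-1}\hat\Sigma)\le\varepsilon^{-n}+6R^2\varepsilon/\lambda\lesssim\varepsilon^{-n}=N\varepsilon^2.$$
Given the inputs, the $e_j$ are independent, centered and bounded by $2D$. Apply Pinelis's inequality to $U_j=e_jA^{-1/2}\phi(z_j)/N$, for which we may take $\sum_jb_j^2=4D^2\operatorname{tr}(A^{-1}\hat\Sigma)/N\lesssim\varepsilon^2$. With probability at least $1-N^{-2}$, we get $\|A^{-1/2}S^*e\|\lesssim\varepsilon$ for all $d$ coordinates.

*From the sample to $P$.* Let $\Sigma=\mathbb E[\phi(z)\otimes\phi(z)\,\mathbb I_B(\xi)]$. Apply Oliveira's inequality with
$$U_j=(\Sigma+\lambda I)^{-1/2}\phi(z_j)\mathbb I_B(\xi_j),\qquad M^2=R^2N\varepsilon,\qquad s=1/2.$$
By (4.1), the failure probability $4N^2\exp(-1/(80R^2\varepsilon))$ is at most $N^{-2}$. On the good event, $\hat\Sigma\succeq\Sigma-\frac12(\Sigma+\lambda I)$, so $\Sigma\preceq2A$. Hence, by (4.5),
$$\|\langle v-u,\phi\rangle\mathbb I_B\|_P^2\le2\|A^{1/2}(v-u)\|^2\lesssim\varepsilon^2.$$
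Summing over the coordinates proves the theorem. ∎

### 4.4 Score Estimation and Generalization

**Theorem 4.5 (Large-Sample Score Estimation).** Suppose Assumption 2.1 and the setting of this section hold. There is an absolute constant $C$ such that, with probability at least $1-1/N$,
$$\mathcal R(\mathbf W(\tau))\le C\,(d+D+G+T+\log N)^C\,N^{-2/(d+3)}.$$

The bound does not involve $T_0$, and no hypothesis limits $N$. For fixed $d$, $D$ and $G$, and $T=\mathcal O(\log N)$, it tends to zero.

*Proof.* If (4.1) fails, the claim follows from (2.2). Otherwise, Theorems 4.3 and 4.4 hold together with probability at least $1-5N^{-2}\ge1-1/N$. The exceptional set of Theorem 4.3 and the complement of $B$ contribute at most $4D^2(N^{-1}+N^{-3})\lesssim\varepsilon^2$ to (2.2). On the remaining set, each term of (4.3) has $L^2(P)$ norm $\lesssim\varepsilon$, by Theorems 4.3, 4.4 and 4.2 respectively. ∎

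## 5 Conclusion and Discussions

The theorem of [1] is true as stated, and it follows from a packing bound. That bound also shows that the theorem does not reflect any learning by GD. Learning at the claimed rate does occur once the network has a bias term and GD is stopped at time $\lceil\eta^{-1}N^{-1/(d+3)}\rceil$.

We have not shown that the data-dependent rule $\mathcal T$ attains this rate for the network with bias. That rule was designed for targets in a fixed ball of the kernel space, whereas our norm bound for the approximant grows with $N$. We also make no claim that the exponent $2/(d+3)$ or the width $N^6$ is optimal.
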